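# When Overidentifying Constraints Survive Nonlinearity in Recursive Models of Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A violated constraint of a linear structural equation model is usually read as evidence against the causal diagram. It could instead be evidence against linearity. We separate the two readings for acyclic diagrams and nonsingular Gaussian data. Suppose that each structural function is Lipschitz in its parents, uniformly in its error, and is otherwise arbitrary. We prove that an exactly Gaussian distribution generated in this way belongs to the *linear* model of the same diagram whenever that model is globally identifiable. Under a rank condition, the same holds for a larger class of diagrams, recognizable in polynomial time, that includes recursive instrumental variable systems. If the errors are scalar and act monotonically, it holds for all half-trek identifiable diagrams, again under a rank condition. We then determine, for every acyclic diagram, which constraints are stable. At total variation distance $\varepsilon$ from a Gaussian distribution, with covariance in a fixed compact set, a nested Markov constraint can fail by at most a power of $\varepsilon$. Every other constraint can fail by an inverse power of $\log(1/\varepsilon)$, even when the structural functions are close to linear in any fixed number of derivatives.

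## Introduction

A linear structural equation model (SEM) makes two kinds of claims. Its diagram says which variables act on which, and which errors are independent. Its equations say that every effect is linear and is the same for every unit. Both kinds of claims enter the constraints that the model places on the covariance matrix.

(Chen, Tian, and Pearl 2014) showed how to list overidentifying constraints with the half-trek criterion. They suggested adding an edge when a constraint fails. That advice presumes that the fault lies in the diagram, and the presumption needs justification. When effects differ between units, two valid instruments can give different estimates (Imbens and Angrist 1994).

A modeler might try to exclude this by checking that the data are jointly Gaussian, so that every regression is linear and homoskedastic. For unrestricted structural functions the check is not enough. Any Gaussian distribution is compatible with the instrumental variable diagram (Gunsilius 2021), whether or not it satisfies the constraint of (Sargan 1958).

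We show that the conclusion changes once causal effects have bounded slope. Throughout, diagrams are acyclic and Gaussian distributions are nonsingular.

1. **Exactly Gaussian data.** Lipschitz equations with arbitrary errors generate the same Gaussian distributions as linear equations. This holds for every globally identifiable diagram, and under a rank condition for a larger class that we call instrumental (Theorem 1 and Corollary 1). With scalar monotone errors it holds, under a rank condition, for every half-trek identifiable diagram (Theorem 2). In these cases every testable implication of the linear model is valid without linearity.

2. **Nearly Gaussian data.** For every diagram, the constraints fall into two classes (Theorem 3). Nested Markov constraints degrade polynomially in the distance from normality. All others degrade at a logarithmic rate, already for small perturbations of linear equations.

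We do not claim that the graphical conditions in the first result are necessary, or that the exponents in the second are optimal.

## Related Work

The half-trek criterion is due to (Foygel, Draisma, and Drton 2012). Further constraints of linear models were found by (Chen, Kumor, and Bareinboim 2017; van Ommen and Mooij 2017; Drton, Robeva, and Weihs 2020). (Spirtes 2013) showed that certain rank constraints need linearity in only part of the graph. Our first result assumes it nowhere.

Without functional assumptions, the known equality constraints are those of (Tian and Pearl 2002), which define the nested Markov model (Richardson et al. 2023). They are complete for discrete variables (Evans 2018). (Shpitser, Evans, and Richardson 2018) described the Gaussian nested Markov model, which is in general larger than the linear model. (Evans 2021) made pairs of variables dependent by adding shared noise along a spanning tree so that it cancels downstream. We use that idea in Lemma 5, where the new task is to keep the equations nearly linear.

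(Pearl 1995) asked what continuity adds to the testability of an instrument. The preprint of (Gunsilius 2021) shows that it forces regularity of the observed conditional distributions. We obtain equality constraints among Gaussian distributions. Our proof combines an analogue of the discrete inequalities of (Pearl 1995; Kang and Tian 2006) with the idea of identification at infinity (Chamberlain 1986). The monotone error assumption is the rank invariance of (Chernozhukov and Hansen 2005).

## Preliminaries

Let $G=(V,D,B)$ be an acyclic graph with $n$ vertices, directed edges $D$ and bidirected edges $B$. We write $Pa(S)$ for the parents of vertices in $S$, and $Sib(v)$ for the bidirected neighbors of $v$. Two sets are *separated* if they are disjoint and no bidirected edge joins them. The *districts* of a set are the bidirected components of its induced subgraph. We write $|\cdot|$ for the maximum norm. The positive constants $K$ and $c$ may change from line to line.

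**Definition 1.** *An* SEM with diagram $G$ *is a system*
$$X_v=f_v(X_{Pa(v)},U_v),\qquad v\in V,$$
*with measurable $f_v$ and errors in standard Borel spaces, such that $U_S$ and $U_{S'}$ are independent whenever $S$ and $S'$ are separated. It is* Lipschitz *if there is a constant $L$ with*
$$|f_v(x,u)-f_v(x',u)|\le L|x-x'|\quad\text{for all } v,x,x',u.$$
*It is* monotone *if each $U_v$ is real and each $f_v$ is nondecreasing in it.*

This reading of bidirected edges includes models with independent latent common causes (Zhao 2025). The Lipschitz condition does not restrict how $f_v$ depends on $u$.

The linear model $\mathcal M(G)$ consists of the matrices
$$\Sigma(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1},$$
where $\Lambda$ is supported on $D$, and $\Omega$ is positive definite and supported on $B$ and the diagonal. A *constraint* is a polynomial that vanishes on $\mathcal M(G)$.

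Given a positive definite $\Sigma$, covariances of linear forms on $\mathbb R^V$ are computed under $N(0,\Sigma)$. For a space $E$ of forms with orthonormal basis $\ell_1,\dots,\ell_m$, put
$$\|x\|_E^2=\sum_i\ell_i(x)^2 .$$
For the space $E_V$ of all forms this is $x^T\Sigma^{-1}x$. To a form $\ell$ we attach the point $\ell^*=\mathrm{Cov}(X,\ell)$. It satisfies $\ell'(\ell^*)=\mathrm{Cov}(\ell',\ell)$, so $\|\ell^*\|_E^2=\mathrm{Var}(\ell)$ whenever $\ell\in E$.

**Definition 2.** *A* funnel *into a set $\alpha$ is a set $C\supseteq\alpha$ with a single district in which every vertex has a directed path to $\alpha$ inside $C$. The largest funnel into $\{v\}$ is denoted $\langle v\rangle$.*

Starting from any superset of $\langle v\rangle$, we reach $\langle v\rangle$ by alternately keeping the ancestors of $v$ and the district of $v$ in the current induced subgraph. By (Drton, Foygel, and Sullivant 2011), the linear model is globally identifiable exactly when $\langle v\rangle=\{v\}$ for all $v$.

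## Obtaining Constraints via Extreme Values of Instruments

Consider the diagram
$$1\to3\leftarrow2,\qquad 3\to4,\quad 3\to5,\qquad 3\leftrightarrow4,\quad 3\leftrightarrow5. \tag{1}$$
Its linear model has four degrees of freedom. It implies $\sigma_{12}=0$ and the two Sargan constraints $\sigma_{13}\sigma_{2j}=\sigma_{23}\sigma_{1j}$ for $j=4,5$. It also implies that the two residuals $X_j-(\sigma_{1j}/\sigma_{13})X_3$ are uncorrelated.

Here is the informal reason these constraints hold in a Lipschitz SEM with Gaussian data. Move the instruments far away in a direction that leaves the distribution of $X_3$ unchanged. The distribution of $U_4$ is also unchanged, so $X_4$ cannot drift. This gives a Sargan constraint.

The last constraint is subtler, because $X_3$ may depend on $U_4$ and avoid values at which $f_4$ is unusually large. However, $X_3$ depends continuously on $X_1$, so it must pass through those values as $X_1$ varies. Hence the tails of $f_4(x,U_4)$ are no heavier than those of the observed residual, and likewise for $f_5$. Since $U_4$ and $U_5$ are independent, the joint tails of the residuals are at most the product of their marginal tails on the exponential scale. For a Gaussian pair this forces zero correlation.

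## Finding Constraints of Lipschitz Models

### Arbitrary Errors

A *residual system* for $R\subseteq V$ is a family of forms
$$e^R_r=x_r-(\text{a combination of the } x_p,\ p\notin R),\qquad r\in R.$$
Its span $E_R$ determines it. For $R=V$ we have $e_v^V=x_v$.

**Definition 3.** *A* derivation *starts from $V$ and repeatedly passes from a set $R$ to a subset $S$ by one of the following steps. Write $T=Pa(S)\setminus S$.*

**(A)** *If $T\cap R=\emptyset$, put $e^S_s=e^R_s$.*

**(D)** *If $S$ and $R\setminus S$ are separated, list $R$ in topological order as $r_1,r_2,\dots$. Apply Gram–Schmidt to $e^R_{r_1},e^R_{r_2},\dots$ to obtain $\ell_1,\ell_2,\dots$. Let $E_S$ be spanned by the $\ell_i$ with $r_i\in S$.*

**(I)** *Suppose there are vertex-disjoint directed paths from a set $Y\subseteq V\setminus R$ onto $T$, possibly of length zero, whose non-initial vertices lie in $R$. For $y\in Y$, let $\beta_y\in\mathbb R^V$ be the common zero of $E_R$ whose coordinates outside $R$ are $1$ at $y$ and $0$ elsewhere. Let $\mathbf A=(\beta_{y,p})_{y\in Y,p\in T}$. Put $e^S_s=x_s-\lambda^Tx_T$, where $\mathbf A\lambda=(\beta_{y,s})_{y\in Y}$.*

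*The derivation is* regular at $\Sigma$ *if all its matrices $\mathbf A$ are invertible. The diagram is* instrumental *if every singleton has a derivation.*

Step (D) yields a residual system because the selected forms are triangular in $x_S$. Whether a derivation exists depends only on $G$. Regularity is an instrument relevance condition that can be checked from $\Sigma$.

**Theorem 1.** *Let a Lipschitz SEM with acyclic diagram $G$ have distribution $N(0,\Sigma)$, with $\Sigma$ positive definite. Let $S$ have a derivation that is regular at $\Sigma$.*

(i) *The forms in $E_S$ involve only $S\cup Pa(S)$.*

(ii) *If $S'$ is separated from $S$ and also has a regular derivation, then $E_S$ and $E_{S'}$ are uncorrelated.*

(iii) *If $\{v\}$ is separated from $S$, then some form $x_v-\lambda^Tx_{Pa(v)}$ is uncorrelated with $E_S$.*

Part (iii) gives overidentifying constraints even when the coefficients of $v$ are not identified.

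We prepare the proof with two lemmas, under the hypotheses of the theorem. Write $f_v(x)$ for the random function $f_v(x_{Pa(v)},U_v)$. A point $y\in\mathbb R^V$ *solves* $S$ if $y_v=f_v(y)$ for all $v\in S$. Define
$$\mathcal E_S(x)=\{|f_v(x)-x_v|\le1\text{ for all }v\in S\},\qquad J_S(x)=-2\log P(\mathcal E_S(x)).$$
The function $J_S$ depends only on the coordinates in $S\cup Pa(S)$. Moreover,
$$J_S\le J_R\ \text{ if } S\subseteq R,\qquad J_{S\cup S'}=J_S+J_{S'}\ \text{ if } S,S' \text{ are separated}. \tag{2}$$

The Lipschitz condition gives three further facts. The last two follow by induction along a topological order.

- (L1) If $y$ solves $S$ and $|x-y|\le 1/(L+1)$, then $\mathcal E_S(x)$ occurs.
- (L2) If $\mathcal E_S(x)$ occurs, and $y$ solves $S$ and agrees with $x$ on $Pa(S)\setminus S$, then $|y_S-x_S|\le K$.
- (L3) If $y$ solves $S$, then $|y|\le K(|y_{V\setminus S}|+|X|)$, because $X$ also solves $S$.

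Call $R$ *resolved* if $J_R(x)=\|x\|_{E_R}^2+o(|x|^2)$ as $|x|\to\infty$. By (L1) and (L2),
$$P\big(|X-x|\le 1/(L+1)\big)\le P(\mathcal E_V(x))\le P(|X-x|\le K).$$
So $V$ is resolved, and by (2) every $J_S$ is locally bounded.

**Lemma 1.** *Let $R$ be resolved and fix $K_1$. The probability that some $y$ with $|y|\le K_1t$ and $\|y\|_{E_R}\ge a$ solves $R$ is at most $\exp(-a^2/2+o(t^2))$ as $t\to\infty$, uniformly in $a\ge0$.*

*Proof.* Cover the cube by a grid of mesh $1/(L+1)$, which has $O(t^n)$ points. By (L1), such a solution causes $\mathcal E_R(g)$ at a grid point $g$ with $\|g\|_{E_R}^2\ge a^2-O(t)$. Take a union bound. □

**Lemma 2.** *Every set in a regular derivation is resolved.*

*Proof.* Assume that $R$ is resolved and consider one step from $R$ to $S$.

*Steps (A) and (I).* In both cases the common zero set $Z$ of $E_R$ projects onto $\mathbb R^T$. Let $E$ consist of the forms in $E_R$ that involve only $S\cup T$. We first show that $J_S(x)=\|x\|_E^2+o(t^2)$, where $t=|x|$.

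By duality, $\|x\|_E$ is the minimum of $\|x'\|_{E_R}$ over all $x'$ that agree with $x$ on $S\cup T$. A minimizer can be chosen linearly in $x$. Hence
$$J_S(x)=J_S(x')\le J_R(x')=\|x\|_E^2+o(t^2).$$

For the reverse inequality, let $\iota:\mathbb R^T\to Z$ be a linear right inverse of the projection. For $\xi\in\mathbb R^T$, let $y(\xi)$ be the solution of $R$ that agrees with $\iota(\xi)$ outside $R$. It is continuous in $\xi$. For $r\in R$ we have $y(\xi)_r-\iota(\xi)_r=e^R_r(y(\xi))$. So for a constant $K_0$,
$$|y(\xi)_T-\xi|\le K_0\|y(\xi)\|_{E_R}. \tag{3}$$

Put $a=\|x\|_E$ and let $Q$ be the cube $|\xi-x_T|\le K_0a$. We claim that on $\mathcal E_S(x)$ some $\xi\in Q$ has $\|y(\xi)\|_{E_R}\ge a-K$.

If some $\xi\in Q$ has $\|y(\xi)\|_{E_R}>a$, the claim holds. Otherwise (3) shows that
$$\xi\mapsto x_T+\xi-y(\xi)_T$$
maps $Q$ into itself. Brouwer's theorem then gives $\xi$ with $y(\xi)_T=x_T$. By (L2), $y(\xi)$ is within $K$ of $x$ on $S\cup T$. Therefore $\|y(\xi)\|_{E_R}\ge\|y(\xi)\|_E\ge a-K$, which proves the claim.

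Since $a=O(t)$, we can fix $M$ such that $P(|X|>Mt)\le e^{-a^2/2}$ for large $t$. When $|X|\le Mt$, (L3) gives $|y(\xi)|\le K_1t$ on $Q$. Lemma 1 now yields
$$P(\mathcal E_S(x))\le\exp(-a^2/2+o(t^2)),$$
which is the reverse inequality.

It remains to identify $E$ with $E_S$. Let $x\ne0$ be supported on $S$. By (L2) and (L3), the event $\mathcal E_S(tx)$ forces $|X|\ge ct-K$. Thus $\|x\|_E>0$. It follows that the map sending a form in $E$ to its coefficients on $S$ is onto. This map is also injective, since no nonzero form in $x_T$ alone vanishes on $Z$.

So $E$ has a basis of forms $x_s-\lambda^Tx_T$, one for each $s\in S$. In step (A), such a form lies in $E_R$ and has the same coefficients on $R$ as $e^R_s$, so it equals $e_s^R$. In step (I), it vanishes at every $\beta_y$, which is the linear system in Definition 3. Thus $E=E_S$.

*Step (D).* Each initial segment $R_i=\{r_1,\dots,r_i\}$ is resolved by step (A). Hence $J_{R_i}-J_{R_{i-1}}=\ell_i^2+o(|x|^2)$. If $r_i\in S$, then (2) shows that this difference equals $J_{S\cap R_i}-J_{S\cap R_{i-1}}$. Summing over these $i$ shows that $S$ is resolved. □

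*Proof of Theorem 1.* By Lemma 2, $\|x\|_{E_S}^2=\lim_{t\to\infty}J_S(tx)/t^2$. This proves (i).

For (ii), relation (2) gives $\|x\|_{E_S}^2+\|x\|_{E_{S'}}^2\le\|x\|_{E_V}^2$. Take $x=\ell^*$ with $\ell\in E_S$. The first and last terms are equal, so $\ell$ is uncorrelated with $E_{S'}$.

For (iii), suppose that $\ell\in E_S$ is uncorrelated with $X_{Pa(v)}$, and put $x=\ell^*$. Then
$$J_{\{v\}}(tx)\le J_V(tx)-J_S(tx)=o(t^2).$$
But $x_{Pa(v)}=0$ and $|f_v(0)|\le(L+1)|X|$. So $J_{\{v\}}(tx)\ge ct^2$ for large $t$ unless $x_v=0$. Thus every form in $E_S$ that is uncorrelated with $X_{Pa(v)}$ is uncorrelated with $X_v$. By linear algebra this is equivalent to (iii). □

**Corollary 1.** *Let $G$ be instrumental, and let $\Sigma$ be a positive definite matrix at which every singleton has a regular derivation. Then $N(0,\Sigma)$ is generated by a Lipschitz SEM with diagram $G$ if and only if $\Sigma\in\mathcal M(G)$. In any such SEM, almost surely,*
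$$f_v(x,U_v)=\lambda_v^Tx+o(|x|)\qquad(|x|\to\infty),$$
*where $\lambda_v$ is the coefficient vector of the linear model. If $G$ is globally identifiable, these conclusions hold for every positive definite $\Sigma$.*

*Proof.* A linear Gaussian SEM is Lipschitz. Conversely, by Theorem 1(i), $E_{\{v\}}$ is spanned by a form $x_v-\lambda_v^Tx_{Pa(v)}$. By (ii), these forms are uncorrelated for non-siblings. Hence $\Sigma\in\mathcal M(G)$.

For the expansion, apply Lemma 1 with $R=\{v\}$, integer $t$, and $a=\gamma t$ for any fixed $\gamma>0$. The bounds are summable, so (L3) and the Borel–Cantelli lemma give the result.

Finally, steps (A) and (D) derive $\langle v\rangle$, and they need no regularity condition. □

Regularity holds for almost all parameters of the linear model. In that model a resolved set $R$ has $E_R$ equal to the span of its structural errors. Thus $\beta_{y,p}$ is the sum of the coefficient products along paths from $y$ to $p$ through $R$. The determinant of $\mathbf A$ is a polynomial in $\Lambda$. It equals $\pm1$ when the coefficients on the chosen paths are one and all others are zero.

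Diagram (1) is instrumental. Step (D) gives $\{3,4,5\}$, and step (I) with $Y=\{1\}$ gives $\{4\}$ or $\{5\}$. The other singletons need only (A) and (D). The same argument covers any recursive system whose equations satisfy the classical rank condition with respect to parentless instruments that are separated from the other variables.

Algorithm 1 recognizes instrumental diagrams. Closest minimum cuts were used for linear identification by (Kumor, Chen, and Bareinboim 2019).

**Algorithm 1** Derive a singleton

> **Input:** $G$, $v$
> **Initialize:** $R\leftarrow V$
> **repeat**
> &emsp; $R\leftarrow$ the district of $v$ in $R$
> &emsp; $T^*\leftarrow$ the minimum vertex cut, excluding $v$ and closest to $v$, for directed paths from $V\setminus R$ to $v$
> &emsp; $R\leftarrow$ the vertices with a directed path to $v$ that avoids $T^*$
> **until** $R$ does not change
> **return** whether $R=\{v\}$

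**Proposition 1.** *Algorithm 1 decides in polynomial time whether $\{v\}$ has a derivation.*

*Proof.* There are at most $n$ rounds, each with one maximum flow computation. The updates are steps (D) and (I), the latter by Menger's theorem. As operations on sets, (A) is a special case of (I).

Let $R$ be the final set. No step leads from $R$ to a proper subset $S$ containing $v$. This is clear for (D). For (I), the set $T$ is a cut, and its paths start in $Pa(R)\setminus R\subseteq T^*$. So $T$ is a minimum cut. Since $T^*$ is the closest one, $R\subseteq S$.

Next, if $R_0\to R_1$ is a step and $R\subseteq R_0$, then $R\to R\cap R_1$ is a step. This is again clear for (D). For (I), use paths of length zero for the parents outside $R$. For the other parents, shorten the given paths to start at their last vertex outside $R$. The resulting paths are disjoint, because the given ones avoid $R_1$ and meet $Pa(R_1)$ only at their endpoints.

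By induction, $R$ lies in every derivable set that contains $v$. □

### Monotone Errors

Step (I) uses directed paths only. With monotone errors we can use all half-treks.

Let $htr(v)$ be the set of vertices reached from $v$ by a directed path, or by a bidirected edge followed by a directed path. A half-trek identifiable diagram (Foygel, Draisma, and Drton 2012) comes with an ordering of $V$ and sets
$$Y_v\subseteq O_v:=V\setminus(\{v\}\cup Sib(v)),\qquad |Y_v|=|Pa(v)|,$$
such that every member of $Y_v\cap htr(v)$ precedes $v$. In this order one defines $e_v=x_v-\lambda_v^Tx_{Pa(v)}$ to be uncorrelated with one instrument for each $y\in Y_v$. The instrument is $e_y$ if $y\in htr(v)$, and $x_y$ otherwise. We call $\Sigma$ *half-trek regular* if all these linear systems are nonsingular. This holds for almost all parameters of the linear model.

**Theorem 2.** *Let $G$ be acyclic and half-trek identifiable, and let $\Sigma$ be positive definite and half-trek regular. Then $N(0,\Sigma)$ is generated by a monotone Lipschitz SEM with diagram $G$ if and only if $\Sigma\in\mathcal M(G)$.*

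*Proof.* A linear Gaussian SEM is monotone and Lipschitz, so only necessity needs proof. Using independent private randomization, write each $U_v$ as a nondecreasing function of a standard normal variable. We may then assume that $U_v$ is standard normal.

Say that a form $\ell$ is *carried by* a set $A$ if there is a function $\xi$ of $U_A$ such that, for every $\gamma>0$ and some constant $K_\gamma$,
$$|\ell(X)-\xi|\le\gamma|X|+K_\gamma\quad\text{almost surely}.$$
Then $\log Ee^{t\xi}=t^2\mathrm{Var}(\ell)/2+o(t^2)$. Applying this to two forms and to their sum shows that forms carried by separated sets are uncorrelated. It therefore suffices to prove that $e_v$ is carried by $\{v\}$ for every $v$.

We use induction along the ordering. The case $Pa(v)=\emptyset$ is immediate. Otherwise, the span $\mathcal W$ of the instruments of $v$ is carried by $O_v$. For an instrument $e_y$ this is the induction hypothesis. For an instrument $x_y$ it holds because all ancestors of $y$ lie in $O_v$.

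Choose $\xi$ linearly in $W\in\mathcal W$. Uniformly over $W$ of variance one and $0\le w\le Kt$,
$$P(\xi\ge w)=\exp(-w^2/2+o(t^2)). \tag{4}$$
The variable $\xi$ is independent of $U_v$.

Rescale $X_v$ so that $e=e_v$ has variance one. Put $g(x,u)=f_v(x,u)-\lambda_v^Tx$, so that $e(X)=g(X_{Pa(v)},U_v)$. By regularity, for any $x\in\mathbb R^{Pa(v)}$ and $b\in\mathbb R$ there is a point
$$y(x,b)=(wW+be)^*$$
whose coordinates on $Pa(v)$ equal $x$. Here $W\in\mathcal W$ has variance one and $0\le w\le K(|x|+|b|)$. At this point $W=w$, $e=b$ and $\|y\|_{E_V}^2=w^2+b^2$.

Fix $\gamma>0$ and let $\gamma t\le u\le t$. We first show that
$$g(x,u)\ge u-o(t)\quad\text{uniformly for }|x|\le K_1t, \tag{5}$$
for any fixed $K_1$. Suppose instead that $g(x,u)<u-2\gamma't$ for arbitrarily large $t$, with $0<\gamma'<\gamma$. Take $b=u-\gamma't$. On the event $|X-y(x,b)|\le1$ we have $e(X)>g(X_{Pa(v)},u)$, so $U_v>u$. We also have $\xi\ge w-o(t)$. Independence and (4) give
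$$w^2+b^2\ge w^2+u^2-o(t^2),$$
which is false. This proves (5).

For the opposite bound, let $|x|\le t$ and $y=y(x,u)$. The event $\{U_v\ge u,\ \xi\ge w\}$ has probability $\exp(-(u^2+w^2)/2+o(t^2))$. So on a part of it with positive probability, $\|X\|_{E_V}^2\le u^2+w^2+o(t^2)$. There $W(X)\ge w-o(t)$. Monotonicity and (5) also give $e(X)\ge u-o(t)$. Hence
$$\|X-y\|_{E_V}^2=\|X\|_{E_V}^2-2wW(X)-2ue(X)+w^2+u^2=o(t^2).$$
Consequently $g(x,u)\le g(X_{Pa(v)},u)+o(t)\le e(X)+o(t)=u+o(t)$.

The case $-t\le u\le-\gamma t$ is symmetric. For $|u|<\gamma t$, monotonicity gives $|g(x,u)-u|\le2\gamma t+o(t)$. Since $\gamma$ is arbitrary,
$$g(x,u)=u+o(|x|+|u|).$$
This implies $|U_v|\le K(1+|X|)$, and then that $e$ is carried by $\{v\}$ with $\xi=U_v$. □

## Stability of Constraints

The preceding proofs use the far tails of the distribution. We now determine which constraints depend on them.

**Definition 4.** *The diagram $G^+$ has $p\to v$ whenever $p\in Pa(\langle v\rangle)$, and $v\leftrightarrow w$ whenever there is a funnel into $\{v,w\}$. A constraint of $G$ is* nested *if it vanishes on $\mathcal M(G^+)$.*

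The diagram $G^+$ is acyclic and contains $G$. It can be computed in polynomial time. To test a pair $\{v,w\}$, alternately keep its ancestors and the districts that meet it. The final set contains $\langle v\rangle\cup\langle w\rangle$, and it has one district exactly when $v\leftrightarrow w$ is in $G^+$.

Delete from $G^+$ each bidirected edge whose endpoints are also joined by a directed edge. The result is the maximal arid projection $G^\dagger$ of (Shpitser, Evans, and Richardson 2018). They prove that $\mathcal M(G^\dagger)$ is the Gaussian nested Markov model of $G$. The next lemma therefore justifies our terminology.

**Lemma 3.** $\mathcal M(G^+)=\mathcal M(G^\dagger)$.

*Proof.* Taking unions of funnels gives three facts.

- If $p\in\langle v\rangle$, then $\langle p\rangle\subseteq\langle v\rangle$.
- If $G^+$ has both $p\to v$ and $p\leftrightarrow v$, then $p\in\langle v\rangle$.
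- If $v$ and $w$ are not siblings in $G^+$, then $\langle v\rangle$ and $\langle w\rangle$ are separated in $G^+$.

In a linear model on $G^+$, replace the error of each $v$ by its residual on the errors of $\langle v\rangle\setminus\{v\}$. By these facts, the result is a linear model on $G^\dagger$. The other inclusion is immediate. □

Since $G^\dagger$ has no double edges, it is half-trek identifiable with each $Y_v$ equal to the parent set (Foygel, Draisma, and Drton 2012). Its half-trek equations give one constraint for each non-adjacent pair. These define $\mathcal M(G^\dagger)$ wherever their denominators do not vanish (van Ommen and Mooij 2017).

Fix parameters $(\Lambda^0,\Omega^0)$ of $G$, an integer $k\ge1$, and $\tau\in(0,1]$. Call an SEM with diagram $G$ *nearly linear* if
$$X_v=(\lambda^0_v)^TX_{Pa(v)}+a_v(U_v)+r_v(X_{Pa(v)},U_v). \tag{6}$$
Here the $U_v$ are jointly Gaussian vectors with unit-variance coordinates, and $a_v$ is linear. The function $r_v$ is $C^k$, and it and all its partial derivatives up to order $k$ are bounded by $\tau$. Distances between distributions are in total variation.

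**Theorem 3.** *Let $G$ be any acyclic diagram and let $h$ be a constraint. Let $\mathcal K$ be a compact set of positive definite matrices that contains a neighborhood of $\Sigma(\Lambda^0,\Omega^0)$. There are $K,c>0$ such that the following hold for all small $\varepsilon>0$.*

(a) *Suppose $h$ is nested and $\Sigma\in\mathcal K$. If any SEM with diagram $G$ is within $\varepsilon$ of $N(0,\Sigma)$, then $|h(\Sigma)|\le K\varepsilon^c$.*

(b) *If $\Sigma\in\mathcal K$ and a nearly linear SEM is within $\varepsilon$ of $N(0,\Sigma)$, then $|h(\Sigma)|\le K(\log 1/\varepsilon)^{-1/2}$.*

(c) *If $h$ is not nested, there are $\Sigma\in\mathcal K$ and a nearly linear SEM within $\varepsilon$ of $N(0,\Sigma)$ such that $|h(\Sigma)|\ge(\log1/\varepsilon)^{-K}$.*

In diagram (1), $G^+$ adds the edges from $1,2$ to $4,5$, and the edge $4\leftrightarrow5$. Of the four constraints listed there, only $\sigma_{12}=0$ is nested. By contrast, Figure 1 of (Chen, Tian, and Pearl 2014) has $G^+=G$, so all its constraints are nested.

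### Upper Bounds

Let $P_R$ be the distribution obtained when the equations outside $R$ are replaced by independent standard normal variables. Given a residual system for $R$, let $N_R$ be the Gaussian distribution in which the variables outside $R$ are independent standard normals, independent of the forms $e^R_r$. These forms keep their joint distribution under $N(0,\Sigma)$.

**Lemma 4.** *Suppose $\Sigma\in\mathcal K$ and $P_V$ is within $\varepsilon$ of $N(0,\Sigma)$. If $R$ is derived by steps (A) and (D), then $P_R$ is within $K\varepsilon^c$ of $N_R$.*

*Proof.* Step (A) replaces the coordinates in $R\setminus S$ by fresh normals in both distributions. This cannot increase their distance.

For step (D), reveal the variables outside $R$ and then $r_1,r_2,\dots$. Each variable in $R$ is a function of earlier variables and just one of $U_S$ and $U_{R\setminus S}$. These two errors therefore remain conditionally independent. The conditional distribution of $U_S$ is updated only at vertices of $S$, by a rule that is the same under $P_R$ and $P_S$.

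Thus, for a suitable choice of versions, $P_S$ keeps the conditional distributions of $P_R$ at the vertices of $S$ and replaces the others by standard normals. This is the factorization of (Tian and Pearl 2002). By Definition 3, $N_S$ is obtained from $N_R$ in the same way.

Let $d_i\le1$ be the distance between the two conditional distributions at $r_i$, as a function of the earlier variables. The triangle inequality gives
$$\int d_i\,dN_R\le2\,d_{TV}(P_R,N_R),\qquad d_{TV}(P_S,N_S)\le\sum_{r_i\in S}\int d_i\,dN_S.$$
The Gaussian density ratio $dN_S/dN_R$ is bounded in $L^{1+\gamma}(N_R)$ for some $\gamma>0$, uniformly over $\mathcal K$. Hölder's inequality completes the induction. □

*Proof of Theorem 3(a).* In a compact family of nonsingular centered Gaussians, covariances differ by at most a constant times the total variation distance. We use this twice.

Derive $\langle v\rangle$ by steps (A) and (D), and put
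$$e_v=e_v^{\langle v\rangle}=x_v-\sum_{p\notin\langle v\rangle}\beta_{pv}x_p .$$
The coefficient $\beta_{pv}$ is the covariance of $x_p$ and $x_v$ under $N_{\langle v\rangle}$. If $p\notin Pa(\langle v\rangle)$, these variables are independent under $P_{\langle v\rangle}$, so $\beta_{pv}=O(\varepsilon^c)$. Also, $P_{\langle v\rangle}$ does not depend on the derivation. Hence changing the derivation changes $e_v$ by $O(\varepsilon^c)$.

Suppose $v$ and $w$ are not siblings in $G^+$. The procedure after Definition 4 ends with two districts, one containing $\langle v\rangle$ and the other containing $\langle w\rangle$. Step (D), with a common topological order, gives them orthogonal residual spaces. Further steps (A) and (D) only shrink those spaces. Therefore $\mathrm{Cov}(e_v,e_w)=O(\varepsilon^c)$.

Discard the small coefficients. We obtain a bounded $\Lambda$ supported on $G^+$ such that $(I-\Lambda)^T\Sigma(I-\Lambda)$ is within $O(\varepsilon^c)$ of a matrix supported on the diagonal and the bidirected edges of $G^+$. The polynomial $h(\Sigma(\Lambda,\Omega))$ vanishes for such parameters, which proves (a). □

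*Proof of Theorem 3(b).* Let $v,w$ be non-siblings in $G$. Standardize the forms $x_v-(\lambda_v^0)^Tx_{Pa(v)}$ and $x_w-(\lambda_w^0)^Tx_{Pa(w)}$ to obtain $\ell$ and $\ell'$. Choose their signs so that their correlation $\rho$ is nonnegative. By (6), $\ell(X)$ and $\ell'(X)$ are within a constant of independent variables. Hence
$$P(\ell>t,\ \ell'>t)\le P(\ell>t-K)\,P(\ell'>t-K).$$
Choose $t$ with $\varepsilon=e^{-4t^2}$. Then $\varepsilon$ is negligible compared with the corresponding Gaussian probabilities, so
$$\exp\big(-t^2/(1+\rho)-Kt\big)\le\exp(-t^2+Kt).$$
Thus $\rho\le K/t$ for every such pair, and $|h(\Sigma)|\le K/t$. □

### Nearly Linear Models that Violate Constraints

**Lemma 5.** *Put $\gamma=1/(4n(k+1))$. Let $(\Lambda^0+\Delta,\Omega^0+\Gamma)$ be parameters of $G^+$, with all entries of $\Delta$ and $\Gamma$ at most $\delta$ in absolute value. For small $\delta$ there is an SEM of the form (6), with diagram $G$ and $\|r_v\|_{C^k}\le K\delta^{1/(2n)}$, whose distribution is within $K\exp(-c\delta^{-2\gamma})$ of $N(0,\Sigma(\Lambda^0+\Delta,\Omega^0+\Gamma))$.*

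*Proof.* Put $t=\delta^{-\gamma}$, and let $\phi$ be the standard normal density.

*Step 1: the target.* A *task* $\alpha$ is a singleton or a pair of siblings in $G^+$. Choose a funnel $C_\alpha$ into each task, with $C_{\{v\}}=\langle v\rangle$. Give each vertex $v$ a noise variable $z_{\alpha v}$ for every task containing it, and a last noise variable $z_{0v}$. Let $n_v$ be their number.

For a small fixed $\sigma>0$, let $\eta$ be centered Gaussian with covariance $\Omega^0+\mathrm{diag}(\Gamma_{vv}-\sigma^2n_v)$. Define $x$ from $(\eta,z)$ by
$$x_v=(\lambda^0_v)^Tx_{Pa(v)}+\eta_v+\sigma\sum_{\alpha\ni v}z_{\alpha v}+\sigma z_{0v}. \tag{7}$$

Start with independent standard normal noises. Give the two noises of each task $\{v,w\}$ correlation $\rho_{vw}=\Gamma_{vw}/\sigma^2$. Shift the noise of each task $\{v\}$ by $m_v=\sum_p\Delta_{pv}x_p/\sigma$. Then $x$ has the target distribution.

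Given $\eta$, the density of these noises relative to independent standard normals is $\prod_\alpha(1+W_\alpha)$. In terms of the orthonormal Hermite polynomials $H_l$, the generating function and Mehler's formula give
$$W_{\{v\}}=\sum_{l\ge1}\frac{m_v^l}{\sqrt{l!}}H_l(z_{\alpha v}),\qquad W_{\{v,w\}}=\sum_{l\ge1}\rho_{vw}^lH_l(z_{\alpha v})H_l(z_{\alpha w}).$$

*Step 2: local factors.* Multiply out $m_v^l$. At level $l$ each series has at most $n^l$ terms, with coefficients at most $(K\delta)^l$. Number the terms $j=1,2,\dots$ by level, so that $j\le(2n)^l$.

Assign each factor $x_p$ to a child of $p$ in $C_\alpha$, and each Hermite factor to its own vertex. Distribute half the coefficient as a product of factors of equal magnitude over $C_\alpha$. This gives
$$W_\alpha=2\sum_j\prod_{u\in C_\alpha}b_{\alpha ju}.$$
Here $b_{\alpha ju}$ is a constant of size at most $(K\delta)^{l/n}$ times a monomial of degree at most $l$ in $x_{Pa(u)}$. If $u\in\alpha$, it has the further factor $H_l(z_{\alpha u})$.

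For each task, place independent uniform angles on a bidirected spanning tree of $C_\alpha$. Add each angle at one endpoint and subtract it at the other. Let $\vartheta_{\alpha u}$ be the total at $u$. For integers $j_u$, the mean of $\exp(i\sum_uj_u\vartheta_{\alpha u})$ is one if all $j_u$ are equal, and zero otherwise.

For every $p\in C_\alpha\setminus\alpha$, choose a child $\mathrm{ch}_\alpha(p)\in C_\alpha$. Give the tasks distinct frequencies $\kappa_\alpha$ from the initial terms of the sequence $t,2t,4t,\dots$. Define
$$\varphi_{\alpha u}=\kappa_\alpha\Big(\mathbf 1_{u\notin\alpha}\,x_u-\sum_{p:\,\mathrm{ch}_\alpha(p)=u}x_p\Big),\qquad \psi_{\alpha u}=2\sum_jb_{\alpha ju}\cos(j\vartheta_{\alpha u}+\varphi_{\alpha u}).$$

We have $|H_l(z)|\le(1+|z|)^l$ and $H_l'=\sqrt l\,H_{l-1}$. So where the arguments of the $b_{\alpha ju}$ are at most $t+1$ in absolute value,
$$\|\psi_{\alpha u}\|_{C^k}\le t^k\sum_{l\ge1}(K\delta^{1/n}t^2)^l\le K\delta^{1/n}t^{k+2}. \tag{8}$$
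The phases $\varphi_{\alpha u}$ sum to zero over $C_\alpha$. Averaging over the angles therefore gives
$$E_\vartheta\prod_{u\in C_\alpha}(1+\psi_{\alpha u})=1+W_\alpha. \tag{9}$$

*Step 3: normalization.* Visit the vertices in topological order. At $u$, generate the noises $z_{\alpha u}$ first and $z_{0u}$ last. To $z=z_{\alpha u}$ attach $\psi=\psi_{\alpha u}$. To $z=z_{0u}$ attach
$$\psi=\prod_{\alpha:\ u\in C_\alpha\setminus\alpha}(1+\psi_{\alpha u})-1,$$
with $x_u$ expressed through (7). Each $\psi$ depends only on $z$, the parents of $u$, the earlier noises at $u$, $\eta_u$, and the angles on edges at $u$.

Suppose $|x_{Pa(u)}|\le t+1$. A function $\psi$ of the first kind is a Hermite series in $z$ with no constant term and bounded $L^2(\phi)$ norm. One of the second kind is a sum of boundedly many bounded multiples of $e^{i\omega z}$ with $|\omega|\ge\sigma t$, because a nonempty signed sum of distinct powers of two is nonzero. In both cases $\int\psi\phi\,dz=O(e^{-ct^2})$.

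Let $\chi$ be a smooth cutoff with values in $[0,1]$ and derivatives bounded independently of $t$. Take it equal to one on $[-t,t]$ and zero outside $[-t-1,t+1]$. Put
$$\tilde\psi=(\psi-\bar\psi)\,\chi(z)\prod_{p\in Pa(u)}\chi(x_p),\qquad \bar\psi=\frac{\int\chi\psi\phi\,dz}{\int\chi\phi\,dz}=O(e^{-ct^2}).$$
Then $\int\tilde\psi\phi\,dz=0$, and $\tilde\psi$ satisfies (8) everywhere. We generate $z$ from the density $(1+\tilde\psi)\phi$.

*Step 4: the structural functions.* We use the flow method of (Moser 1965). Let
$$A(z)=\phi(z)^{-1}\int_{-\infty}^z\tilde\psi\phi .$$
This vanishes for $|z|\ge t+1$. The Gaussian tail bound gives $|A|\le2\sup|\tilde\psi|$, and likewise for derivatives in the other arguments. Since $A'=zA+\tilde\psi$,
$$\|A\|_{C^k}\le K\delta^{1/n}t^{2k+2}=K\delta^{1/(2n)}.$$

The flow $dz/d\mu=-A/(1+\mu\tilde\psi)$ transports $\phi$ to $(1+\mu\tilde\psi)\phi$ for $0\le\mu\le1$. Start it from a private standard normal variable $\zeta$. By Gronwall's inequality, its endpoint is $\zeta$ plus a function of $C^k$ norm at most $K\delta^{1/(2n)}$.

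Represent each angle as $2\pi$ times the normal distribution function of a standard normal variable. Let $U_u$ consist of the standardized $\eta_u$, the variables $\zeta$ at $u$, and the normal variables on edges at $u$. These errors are jointly Gaussian and are independent for separated sets. Substitution in (7) gives (6), with the required bound on $r_u$.

*Step 5: the distribution.* Given $\eta$ and the angles, the noises have relative density $\prod(1+\tilde\psi)$. On the set where $|x|,|z|\le t$, this equals
$$\prod_\alpha\prod_{u\in C_\alpha}(1+\psi_{\alpha u})+O(e^{-ct^2}).$$
For fixed $(\eta,z)$, the vector $x$ does not depend on the angles. By (9), averaging over them gives $\prod_\alpha(1+W_\alpha)+O(e^{-ct^2})$. The complement of the set has probability $O(e^{-ct^2})$ under the Gaussian target. The total variation distance is therefore $O(e^{-ct^2})$. □

*Proof of Theorem 3(c).* Since $h$ is not nested, $h(\Sigma(\Lambda^0+\Delta,\Omega^0+\Gamma))$ is a nonzero polynomial in $(\Delta,\Gamma)$. Along a suitable line, its magnitude at distance $\delta$ is at least $c\delta^m$ for some $m$. Apply Lemma 5 with $\delta=(K\log1/\varepsilon)^{-1/(2\gamma)}$ and $K$ large. For small $\varepsilon$, the functions $r_v$ have $C^k$ norm at most $\tau$. □

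Part (c) has a direct statistical meaning. For each large sample size $N$, take the model it provides for $\varepsilon=N^{-2}$. A sample from this model is within $1/N$ of a Gaussian sample. Any test that is valid for all Gaussian data, such as a test of normality or of linear regression, rejects with probability at most its level plus $1/N$. Yet the violation of $h$ is at least $(2\log N)^{-K}$, far above the sampling error $N^{-1/2}$. The chi-square test therefore rejects with probability tending to one along this sequence of models, although the diagram is correct.

## Conclusion

For exactly Gaussian data, Lipschitz effects can replace linearity in globally identifiable models and, under a rank condition, in instrumental models. With monotone errors and a rank condition, they can replace it in all acyclic half-trek identifiable models. For nearly Gaussian data, only the nested constraints are polynomially stable, and the half-trek equations of $G^\dagger$ list them. A small violation of any other constraint may reflect heterogeneous effects too slight to detect. It remains open which constraints hold for Lipschitz models on diagrams that are not instrumental.
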